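# Hidden Memory in H-step Dynamics Learning for Parameterized Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based methods for Parameterized Action Markov Decision Processes (PAMDPs) train a one-step model with an $H$-step prediction loss. Their analysis then assumes that the learned model is Lipschitz and uniformly accurate. We ask whether the loss favors such a model. We prove that it either has the same continuous minimizer as the one-step loss or has no continuous minimizer at all. In both cases its infimum is the loss of the best history-dependent predictor, because a Markov model can hide the history in the low-order digits of its predicted state.

We also determine the cost in smoothness. With $n$ state dimensions, $d$ action parameters and $Hd>n$, the worst-case excess loss of the best $\Lambda$-Lipschitz model is $\Theta(\Lambda^{-2n/(Hd+\max\{n,2\})})$. Over an unbounded horizon it decays polynomially for discrete actions, but only as $\exp(-(c+o(1))\sqrt{\ln\Lambda})$ for parameterized actions, and we find $c$ exactly.

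## 1. Introduction

Model-based reinforcement learning evaluates a plan by feeding a learned model its own predictions, so it is natural to train the model in the same way. DLPA (Zhang et al., 2024) does this for PAMDPs (Masson et al., 2016), where every discrete action carries continuous parameters. Its model receives one real state and a sequence of actions. It is unrolled in the original state space and pays for the squared error of every predicted state and reward. This $H$-step loss improves markedly on one-step training in the DLPA experiments. The accompanying guarantee, however, concerns a Lipschitz model with small uniform one-step errors.

Are the models favored by the $H$-step loss of this kind? The difficulty is that one function has two jobs. At a real state, it should predict what follows that state. At a predicted state, which stands for a whole distribution, it should predict an average over that distribution. In a stochastic nonlinear environment these demands appear to force a compromise.

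We show that the cost of this compromise can be made arbitrarily small, but only by giving up smoothness. Our contributions are:

1. We prove that Markov models approach the loss of the best history-dependent predictor, with no extra state coordinates. Unless one-step regression is already optimal, the Lipschitz constants diverge along every minimizing sequence, and the uniform one-step error stays bounded away from zero.
2. We find the sharp worst-case trade-off between excess loss and Lipschitz constant for every horizon $H>n/d$.
3. We find the trade-off over an unbounded horizon, including the leading constant in the exponent. One continuous parameter raises the required Lipschitz constant from polynomial to quasi-polynomial in the inverse excess loss.
4. We show that the effect is already visible near smooth models. If one step of memory would help to first order, the loss has negative curvature of order $\omega$ along a perturbation of frequency $\omega$.

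## 2. Background

### 2.1. Lipschitz Parameterized Action MDPs

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $W$ for the 1-Wasserstein distance induced by $|\cdot|$. The state space is $S=[0,1]^n$. The action space is $M=\{1,\dots,K\}\times[0,1]^d$, where $d=0$ gives purely discrete actions. For $a=(k,z)$ and $a'=(k',z')$, let $|a-a'|=\max\{\mathbb 1(k\ne k'),|z-z'|\}$.

For $0<L\le1$, the class $\mathcal P_L$ consists of the PAMDPs whose transition kernel $T$ and reward $R:S\times M\to[0,1]$ satisfy

$$W\big(T(\cdot|s,a),T(\cdot|s',a')\big)\le L|s-s'|+|a-a'|,\qquad |R(s,a)-R(s',a')|\le|s-s'|+|a-a'|.$$

The case $L<1$ is the contractive setting of Zhang et al. (2024).

### 2.2. The H-step Prediction Loss

A *model* is a Markov kernel $F$ from $S\times M$ to $Y=S\times[0,1]$. Deterministic maps and clipped Gaussians are examples. Its rollout is $\hat s_0=s_0$ and $\hat y_t=(\hat s_{t+1},\hat r_t)\sim F(\hat s_t,a_t)$.

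We take $s_0,a_0,a_1,\dots$ independent and uniform, and write $y_t=(s_{t+1},R(s_t,a_t))$ for the true outcomes. For $0<\beta\le1$, the loss is

$$\mathcal L_H(F)=\sum_{t=0}^H\beta^t\,\mathbb E\|\hat y_t-y_t\|^2 .$$

This is the DLPA loss for non-terminating episodes, with unit weights on states and rewards. Other positive weights change only constant factors in our rates.

A *history* of length $t$ is $h_t=(s_0,a_0,\dots,a_{t-1})$. Let $m(h_{t+1})=m(h_t,a_t)$ be the mean of $y_t$ when these actions are executed from $s_0$. We write $m=(\mu,\rho)$ for its state and reward parts. Given $h_{t+1}$, the variables $\hat y_t$ and $y_t$ are independent. Hence

$$\mathcal L_H(F)=\mathcal L_H^*+\mathcal E_H(F),\qquad \mathcal E_H(F)=\sum_{t=0}^H\beta^t\,\mathbb E\|\hat y_t-m(h_{t+1})\|^2 ,$$

where $\mathcal L_H^*$ is the loss of the best predictor that sees the whole history. We call $\mathcal E_H$ the *excess loss*. The one-step loss $\mathcal L_0$ is minimized by the regression model $F_1(s,a)=m(s,a)$.

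## 3. Related Work

Lipschitz analyses of learned models go back to Asadi et al. (2018). Zhang et al. (2024) adapt them to PAMDPs, and Wang et al. (2025) continue this line. These works bound rollout error in terms of one-step error and Lipschitz constants. They do not determine how large these quantities must be for a model with near-optimal multi-step loss.

Benechehab et al. (2024) study minimizers of multi-step losses in a scalar linear system and a two-parameter nonlinear one. Somalwar et al. (2025; 2026) compare recursive and direct prediction for linear systems, where the recursive class is strictly less expressive. Voelcker et al. (2025) prove that a deterministic model can match the expected value of the next state. They also observe that this conflicts with a squared loss on the state unless the value is affine, as in the expectation models of Wan et al. (2019). Closest in spirit, Green et al. (2026) show that real and self-generated states can require different targets at the same input, and they resolve the clash with an extra provenance input. Our results show that no extra input is needed, even when real states fill the whole space, and they give the sharp cost of doing without it. We know of no earlier rate for this problem.

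Several of our tools are borrowed. Storing symbols in the digits of a real state is classical (Siegelmann & Sontag, 1995), and Chu et al. (2017) found that CycleGAN hides information in high-frequency perturbations of its outputs. Lemma A.3 adapts the square-packing construction of Badger & Schul (2025, Lemma 2.3). Their bound uses the largest branching number at each scale, whereas we need total counts. Our lower bounds use covering arguments of the kind familiar from Lipschitz widths (Petrova & Wojtaszczyk, 2023). Quantizing older inputs more coarsely is standard for fading-memory systems; see Pan et al. (2024).

## 4. Dynamics Models with Hidden Memory

**An example.** Let $n=d=K=1$. The next state is $\frac12\pm\frac z2$ with a fair random sign, and $R(s,a)=|s-\frac12|$. The expected next reward is $z/2$. The model $F_1$ predicts the state $\frac12$ and then reward $0$, so a planner using it cannot rank actions.

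Now fix $0<\eta\le\frac14$ and predict the next state $\frac12+\eta z$. Predict the reward $(s-\frac12)/(2\eta)$ on $[\frac12,\frac12+\eta]$ and the true reward outside $[\frac12,\frac12+2\eta]$, and interpolate linearly in between. Every predicted reward after the first equals its conditional mean. The first is wrong with probability at most $2\eta$. Thus $\mathcal E_H=O(\eta)$, while the Lipschitz constant is of order $1/\eta$ and the uniform reward error tends to $\frac12$.

**The general construction.** Round the history to a finite set at resolution $\delta$. Give each rounded history $x$ its own *code* $c(x)\in S$ within $\delta$ of the mean state $\mu(x)$. At a code, the model recovers $x$, appends the new action, and outputs the next code and the mean reward. Away from the codes, it treats its input as a real start state.

**The cost.** Codes must stay close to the mean states. Codes of histories with different futures must be far enough apart for a Lipschitz function to separate them. Their neighborhoods must also have volume $O(\delta^2)$, because a real state that falls there is misread. These three requirements determine the rates below.

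## 5. Analysis

This section states the results, and Appendix A proves them.

**Definition 5.1.** A model is *$\Lambda$-Lipschitz* if $W(F(s,a),F(s',a'))\le\Lambda(|s-s'|+|a-a'|)$. The worst-case excess loss at Lipschitz constant $\Lambda$ is

$$\mathcal R_H(\Lambda)=\sup_{(T,R)\in\mathcal P_L}\ \inf_{F\ \Lambda\text{-Lipschitz}}\mathcal E_H(F).$$

For $1\le H<\infty$, the *Jensen gap* of a PAMDP is

$$G=\max_{1\le t\le H}\mathbb E\,\big|m(\mu(h_t),a_t)-m(h_t,a_t)\big| .$$

The gap measures the error of replacing a random state by its mean. It vanishes for deterministic transitions and equals $\frac14$ in the example of Section 4.

Let $\hat T$ be the state marginal of a model and $\hat R$ its mean predicted reward. As in the DLPA analysis, put $\epsilon_T=\sup_{s,a}W(T,\hat T)$ and $\epsilon_R=\sup_{s,a}|R-\hat R|$. Continuity of a model refers to $W$.

**Theorem 5.2.** *Let $1\le H<\infty$. For every PAMDP in $\mathcal P_L$, the infimum of $\mathcal E_H$ over deterministic Lipschitz models is $0$. Moreover:*

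1. *If $G=0$, then $F_1$ is the unique continuous minimizer of $\mathcal L_H$.*
2. *If $G>0$, then no continuous model minimizes $\mathcal L_H$. There is $c>0$ such that every $\Lambda$-Lipschitz model with $\Lambda\ge1$ has $\mathcal E_H\ge c\Lambda^{-n}$. Every model satisfies*
$$\max\{\epsilon_T,\epsilon_R\}\ge G-2\beta^{-H/2}\sqrt{\mathcal E_H}.$$

Think of a forecaster whose only notebook is yesterday's published forecast. She can keep notes in its last decimal places at almost no cost to her score. To use them, she must react strongly to tiny changes in her input, and she will misread a real measurement that happens to end in the same digits.

Such a model still evaluates typical plans well. By Cauchy–Schwarz, the predicted $\gamma$-discounted return of a random plan differs from its true expected return by at most $\mathcal E_H\sum_{t\le H}\gamma^{2t}\beta^{-t}$ in mean square. When $G>0$, a guarantee based on $\epsilon_T$ and $\epsilon_R$ cannot detect this accuracy.

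**Theorem 5.3.** *Let $H<\infty$, $Hd>n$ and $q=Hd+\max\{n,2\}$. For all $\Lambda\ge1$,*

$$c\,\Lambda^{-2n/q}\ \le\ \mathcal R_H(\Lambda)\ \le\ C\,K^{2H/q}\,\Lambda^{-2n/q},$$

*where $C$ depends only on $n,d,H$, and $c>0$ only on $n,d,H,\beta,L$.*

The number of discrete actions affects only the constant, while the continuous parameters change the exponent. The next theorem shows that contraction and discounting do not remove this difference.

**Theorem 5.4.** *Let $\beta<1$, and fix $n,d,K,L$. If $d\ge1$, then as $\Lambda\to\infty$,*

$$\mathcal R_\infty(\Lambda)=\exp\left(-(1+o(1))\sqrt{\frac{8n}{d}\,\ln\frac1{\beta L}\,\ln\Lambda}\ \right).$$

*If $d=0$, there are $c,c',C>0$ with $c\Lambda^{-n}\le\mathcal R_\infty(\Lambda)\le C\Lambda^{-c'}$ for all $\Lambda\ge1$.*

In both theorems the upper bounds use deterministic models and the lower bounds allow stochastic ones. Stochastic outputs therefore do not improve the sharp rates.

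These models are highly oscillatory, so one may ask whether the loss favors oscillation near an ordinary model. Let $F=(f,\hat R)$ be a smooth deterministic model with values in the interior of $Y$. Let $\varphi:S\times M\to\mathbb R^{n+1}$ and $\psi:S\times M\to\mathbb R$ be smooth. Give the rollout one step of explicit memory by setting

$$\hat y_t=F(\hat s_t,a_t)+\varepsilon\,\varphi(\hat s_t,a_t)\,\psi(\hat s_{t-1},a_{t-1})\qquad(t\ge1).$$

Let $\Gamma$ be the derivative of its loss at $\varepsilon=0$.

**Theorem 5.5.** *Let $1\le H<\infty$. Suppose that the states $\hat s_0,\dots,\hat s_{H+1}$ generated by $F$ are almost surely distinct. For every $\Omega\ge1$ there are $\omega\in[\Omega,2\Omega]$, a Euclidean unit vector $\nu$ and a phase $\vartheta$ such that the memoryless perturbation*

$$u(s,a)=\varphi(s,a)\sin(\omega\,\nu\cdot s+\vartheta)-(\nu,0)\,\psi(s,a)\cos(\omega\,\nu\cdot f(s,a)+\vartheta)$$

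*satisfies, as $\Omega\to\infty$,*

$$\frac{d^2}{d\varepsilon^2}\mathcal L_H(F+\varepsilon u)\Big|_{\varepsilon=0}\le-\omega\,(\Gamma-o(1)).$$

The second term of $u$ writes $\psi$ into the predicted state, and the first term reads it one step later. Changing the sign of $\varphi$ changes the sign of $\Gamma$. So if $\Gamma\ne0$ for some $\varphi,\psi$, then $F$ is not a local minimizer, and the second variation at $F$ is unbounded below on uniformly bounded perturbations.

## 6. Conclusion

Whenever one-step regression is not optimal for the $H$-step loss, minimizing that loss drives the model out of every class with a bounded Lipschitz constant. In return, a Markov model can match a predictor with full memory. We determined the worst-case rate of this exchange, and its exponent depends on the continuous action parameters.

Our statements concern the population loss with open-loop uniform data. They do not cover replay data from a feedback policy, and they do not show that gradient descent on a finite network reaches these models. For $1\le Hd\le n$, our proof still gives the lower bound of Theorem 5.3, and enlarging $H$ gives a polynomial upper bound. We have not determined the exponent in that range.

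## A. Supporting Lemmas and Proofs

### A.1. Realizing a finite table by a Lipschitz model

For two histories of length $t$, define the metric

$$D(h,h')=L^t|s_0-s_0'|+\sum_{j=1}^tL^{j-1}|a_{t-j}-a'_{t-j}|.$$

It satisfies $D((h,a),(h',a'))=L\,D(h,h')+|a-a'|$. For length $0$, put $\mu(s_0)=s_0$.

**Lemma A.1.** *We have $|\mu(h)-\mu(h')|\le D(h,h')$ and $|m(h,a)-m(h',a')|\le D(h,h')+|a-a'|$.*

*Proof.* If $g:S\to\mathbb R$ is 1-Lipschitz, then $\int g\,dT(\cdot|s,a)$ is $L$-Lipschitz in $s$ and 1-Lipschitz in $a$. By induction on $t$, the means of $g(s_t)$ under $h$ and $h'$ differ by at most $D(h,h')$. Apply this to the coordinate functions and to $R(\cdot,a)$, and use $L\le1$. ∎

Fix $\delta=2^{-J}$ with $J\ge1$. Partition $S$ and $[0,1]^d$ into dyadic *cells* of side $\delta$. Write $[s]$ for the center of the cell containing $s$, put $[(k,z)]=(k,[z])$, and round histories componentwise. Let $X_0$ be the set of state centers and $[M]$ the set of rounded actions.

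**Lemma A.2.** *Let $X$ be a finite set disjoint from $X_0$. Let $\Delta\le1$ be a metric on $X_0\cup X$ that agrees with $|\cdot|$ on $X_0$. Suppose that $c:X\to S$, $\Phi:(X_0\cup X)\times[M]\to Y$ and $\lambda\ge\delta^{-2}$ satisfy:*

- *(a) $\Delta(x,x')\le\lambda|c(x)-c(x')|$ for $x,x'\in X$;*
- *(b) $U=\{s\in S:\operatorname{dist}(s,c(X))<1/\lambda\}$ has volume at most $\delta^2$;*
- *(c) $|\Phi(x,a)-\Phi(x',a')|\le A(\Delta(x,x')+|a-a'|)$.*

*Then there are a deterministic $A\lambda$-Lipschitz model $F$ and sets $S^\circ\subset S$, $M^\circ\subset M$ with*

$$F(s,a)=\Phi([s],[a]),\qquad F(c(x),a)=\Phi(x,[a])\qquad(s\in S^\circ,\ x\in X,\ a\in M^\circ).$$

*The complements of $S^\circ$ and $M^\circ$ have uniform probability at most $(2n+1)\delta^2$ and $2d\delta^2$, respectively.*

*Proof.* The *core* of a cell consists of its points at distance at least $\delta^3$ from its boundary. Let $S^\circ$ be the union of the state cores with $U$ removed. Let $M^\circ$ consist of the actions whose parameter lies in a core. The probability bounds follow.

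Points $s,s'$ in different cores satisfy $|s-s'|\ge2\delta^3$. Therefore

$$|[s]-[s']|\le|s-s'|+\delta\le\delta^{-2}|s-s'|.$$

So rounding is $\lambda$-Lipschitz on $S^\circ$, and likewise on $M^\circ$.

Define $\pi:S^\circ\cup c(X)\to X_0\cup X$ by $\pi(s)=[s]$ and $\pi(c(x))=x$. This map is $\lambda$-Lipschitz. For two codes this is (a). A code and a point of $S^\circ$ are at least $1/\lambda$ apart, while $\Delta\le1$.

Thus $(s,a)\mapsto\Phi(\pi(s),[a])$ is $A\lambda$-Lipschitz on $(S^\circ\cup c(X))\times M^\circ$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend each coordinate and truncate it to $[0,1]$. ∎

### A.2. Upper bound in Theorem 5.3

Here $C$ and $C_1$ depend only on $n,d,H$. Let $X$ consist of all rounded histories of lengths $1,\dots,H$. For histories of equal length, let $\Delta$ be the largest distance between corresponding components. For different lengths, let $\Delta=1$.

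**Lemma A.3.** *If $Hd>n$, there are $c:X\to S$ and $\delta^{-2}\le\lambda\le C(K^H\delta^{-q})^{1/n}$ that satisfy (a), (b) and $|c(x)-\mu(x)|\le\delta$.*

*Proof.* **Counting.** For $0\le i\le J$, an *$i$-block* consists of the histories in $X$ with a given length, given discrete actions, and continuous components in a given dyadic cube of side $2^i\delta$. The blocks form nested partitions, and the 0-blocks are singletons.

There are at most $HK^H(2^i\delta)^{-(n+Hd)}$ blocks at level $i$. By Lemma A.1, the $\mu$-image of each has diameter at most $(H+1)2^i\delta$. It therefore meets at most $((H+3)2^i)^n$ cells.

For a state cell $Q$, let $X_Q=\{x\in X:\mu(x)\in Q\}$, and let $N_i(Q)$ count the $i$-blocks that meet $X_Q$. Then

$$\sum_QN_i(Q)\le CK^H\delta^{-(n+Hd)}2^{-iHd}.$$

Put $b_i=2^{i+\lfloor i/(2n)\rfloor}$ and $V_Q=\sum_{i=0}^JN_i(Q)b_i^n$. Since $b_i^n\le2^{i(n+1/2)}$ and $Hd\ge n+1$, a geometric sum gives

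$$\sum_QV_Q\le V:=C_1K^H\delta^{-(n+Hd)},\qquad C_1\ge1. \tag{1}$$

If $X_Q$ is nonempty, then also $V_Q\ge b_J^n\ge\delta^{-n}$.

**Indexing.** List $X_Q$ so that the members of every block are consecutive. Give the first element the index $\ell=0$. For each later element, let $i$ be the largest level at which it and its predecessor lie in different blocks. Give it the least multiple of $b_i^n$ that exceeds the preceding index.

Level $i$ is used at most $N_i(Q)$ times, so all indices are at most $V_Q$. The first element of each $i$-block has an index divisible by $b_i^n$. Consequently, elements of different $i$-blocks have different values of $\lfloor\ell/b_i^n\rfloor$.

**Placing.** Distribute the binary digits of $\ell(x)$ cyclically among $n$ integers: digit $j$ of $\ell_p(x)$ is digit $nj+p-1$ of $\ell(x)$, for $j\ge0$ and $1\le p\le n$. Then $\ell_p(x)\le2V_Q^{1/n}$. Elements of different $i$-blocks have different values of $\lfloor\ell_p/b_i\rfloor$ for some $p$. Define

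$$\Psi_p(x)=\sum_{i=0}^J2^i\lfloor\ell_p(x)/b_i\rfloor,\qquad 0\le\Psi_p(x)\le4n\,\ell_p(x)\le8nV_Q^{1/n}.$$

Each summand is nondecreasing in $\ell_p$. Hence $|\Psi(x)-\Psi(x')|\ge2^i$ when $x,x'\in X_Q$ lie in different $i$-blocks. For the largest such $i$, we have $\Delta(x,x')\le2^{i+1}\delta$, because either $i=J$ or the two share an $(i+1)$-block. Thus

$$\Delta(x,x')\le2\delta\,|\Psi(x)-\Psi(x')|\qquad(x,x'\in X_Q). \tag{2}$$

Set

$$\lambda=34n\big(V\delta^{-(2-n)_+}\big)^{1/n},\qquad c(x)=[\mu(x)]+\frac{2\delta}{\lambda}\Psi(x).$$

The open $1/\lambda$-neighborhood of $c(X_Q)$ lies in the ball around the center of $Q$ with radius $r_Q=17n\delta V_Q^{1/n}/\lambda\le\delta/2$. So $c(x)$ lies in the cell of $\mu(x)$, and codes in different cells are at least $1/\lambda$ apart. Together with (2), this proves (a).

By (1), $\operatorname{vol}U\le\sum_Q(2r_Q)^n\le\delta^{\max\{n,2\}}$, which proves (b). Finally, $\lambda=34n(C_1K^H\delta^{-q})^{1/n}\ge\delta^{-2}$ because $q>2n$. ∎

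Let $\Phi(x,a)=(c(x,a),\rho(x,a))$ if $x$ has length less than $H$, where $(x,a)$ is the extended history. Let $\Phi(x,a)=m(x,a)$ if $x$ has length $H$. Then $|\Phi-m|\le\delta$. Distinct arguments of $\Phi$ are at least $\delta$ apart, so Lemma A.1 gives (c) with $A=H+3$.

Take $F$ from Lemma A.2. Except with probability $C\delta^2$, we have $s_0\in S^\circ$ and $a_0,\dots,a_H\in M^\circ$. On this event, induction gives $\hat y_t=\Phi([h_t],[a_t])$ for $t\le H$. This is within $C\delta$ of $m(h_{t+1})$ by Lemma A.1. Therefore $\mathcal E_H(F)\le C\delta^2$.

Choose the smallest dyadic $\delta\le\frac12$ for which $A\lambda\le\Lambda$. Then $\delta\le C(K^H/\Lambda^n)^{1/q}$, as required. If no such $\delta$ exists, then $\Lambda^n\le CK^H$, and the bound follows from $\mathcal E_H\le(n+1)(H+1)$. ∎

### A.3. Upper bounds in Theorem 5.4

Here constants may depend on $n,d,K,\beta,L$. Put

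$$\tau=\ln\frac1\delta,\quad b=\frac12\ln\frac1\beta,\quad l=\ln\frac1L,\quad N=\lceil\tau/b\rceil,\quad\delta_t=\delta\beta^{-t/2}.$$

**The memory.** For $1\le t\le N$, define a set $X_t$ of histories of length $t$ as follows. The start state lies in $X_0$, and the discrete actions are arbitrary. Each coordinate of $z_{t-j}$ is the midpoint of one of $\lceil L^{j-1}/\delta_t\rceil$ equal subintervals of $[0,1]$. Every history of length $t$ is within $D$-distance $(t+1)\delta_t$ of $X_t$.

For $x\in X_t$ with $t<N$, let $x\oplus a$ be a point of $X_{t+1}$ nearest to $(x,a)$. Define $x_0=[s_0]$ and $x_{t+1}=x_t\oplus[a_t]$. Then $D(h_{t+1},x_{t+1})\le D(h_t,x_t)+(t+3)\delta_{t+1}$, and induction gives

$$D(h_t,x_t)\le(t+2)^2\delta_t. \tag{3}$$

**Its size.** Using $\ln\lceil y\rceil\le\ln2+(\ln y)_+$ and $t\le N=O(\tau)$, we get

$$\ln\#X_t\le d\sum_{j=1}^t\big(\tau-bt-(j-1)l\big)_++O(\tau).$$

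If exactly the first $i\le t$ terms are positive, the sum is at most

$$i\tau-bi^2-\tfrac12l\,i(i-1)\le\frac{\tau^2}{4b+2l}+\frac{lN}2.$$

Thus $X=X_1\cup\dots\cup X_N$ satisfies

$$\ln\#X\le\frac{d\,\tau^2}{2\ln(1/(\beta L))}+O(\tau). \tag{4}$$

**The model.** Let $w=\lceil(\#X)^{1/n}\rceil$, and choose an injection $\iota:X\to\{0,\dots,w-1\}^n$. Set $\lambda=2w\delta^{-3}$ and $c(x)=[\mu(x)]+\iota(x)/\lambda$. Then $|c(x)-\mu(x)|\le\delta$. Let $\Delta=1$ on pairs of distinct points that are not both in $X_0$.

Distinct codes are at least $1/\lambda$ apart, which gives (a). The set $U$ lies in $\delta^{-n}$ cubes of side $\delta^3$, which gives (b). Let $\Phi(x,a)=(c(x\oplus a),\rho(x,a))$ for $x\in X_t$ with $t<N$, and let $\Phi=0$ on $X_N$. Condition (c) holds with $A=1/\delta$, since distinct arguments are at least $\delta$ apart. Lemma A.2 gives a model $F$ with Lipschitz constant at most $2w\delta^{-4}$.

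Except with probability $CN\delta^2$, we have $s_0\in S^\circ$ and $a_0,\dots,a_{N-1}\in M^\circ$. On this event $\hat y_t=\Phi(x_t,[a_t])$ for $t<N$. By (3) and Lemma A.1,

$$|\hat y_t-m(h_{t+1})|\le2(t+3)^2\delta_{t+1}.$$

Now $\beta^t\delta_{t+1}^2=\delta^2/\beta$ and $\sum_{t\ge N}\beta^t\le\delta^2/(1-\beta)$. Hence

$$\mathcal E_\infty(F)\le CN^5e^{-2\tau}. \tag{5}$$

If $d\ge1$, then by (4) we can make $F$ $\Lambda$-Lipschitz with

$$\tau=\sqrt{\tfrac{2n}{d}\ln\tfrac1{\beta L}\,\ln\Lambda}-O(1).$$

If $d=0$, we can take $\tau\ge c\ln\Lambda-O(1)$. Substituting into (5) proves both upper bounds. ∎

### A.4. Proof of Theorem 5.2

Apply (5) with weight $\frac12$ in place of $\beta$, and let $\delta\to0$. Since $\beta^t\le2^H2^{-t}$ for $t\le H$, the infimum of $\mathcal E_H$ is $0$.

Suppose $G=0$. By induction, the rollout of $F_1$ satisfies $\hat y_t=m(h_{t+1})$ almost surely, so $F_1$ is a minimizer. The $t=0$ term forces any minimizer to equal $F_1$ almost everywhere. A continuous minimizer therefore equals $F_1$ everywhere.

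Suppose $G>0$. Let $\bar F(s,a)$ be the mean of $F(s,a)$, and let $e(s)=\mathbb E_a|\bar F(s,a)-m(s,a)|$. Then $e\le\max\{\epsilon_T,\epsilon_R\}$. Jensen's inequality applied to the $t=0$ term gives $\int_Se^2\le\mathcal E_H$.

Choose $t$ attaining $G$. The action $a_t$ is independent of $(h_t,\hat s_t)$, and $m(\cdot,a)$ is 1-Lipschitz on $S$. The triangle and Jensen inequalities give

$$
\begin{aligned}
G&\le\mathbb E|\mu(h_t)-\hat s_t|+\mathbb E\,e(\hat s_t)+\mathbb E|\bar F(\hat s_t,a_t)-m(h_{t+1})|\\
&\le\sup_Se+2\beta^{-H/2}\sqrt{\mathcal E_H}.
\end{aligned}\tag{6}
$$

This proves the bound on $\max\{\epsilon_T,\epsilon_R\}$. A continuous minimizer would have $\mathcal E_H=0$ and $e\equiv0$, which contradicts (6).

Finally, let $F$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, so that $e$ is $2\Lambda$-Lipschitz. By (6), either $\mathcal E_H\ge\beta^HG^2/16$ or $\max e\ge G/2$. In the second case, $e\ge G/4$ on a subset of $S$ of volume at least $(G/(8\Lambda))^n$. Hence $\mathcal E_H\ge(G/4)^2(G/(8\Lambda))^n$. ∎

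The example of Section 4, with $z$ fixed at $1$ and any further state coordinates held constant, has $G>0$. Since $\mathcal E_\infty\ge\mathcal E_1$, this also proves the lower bound for $d=0$ in Theorem 5.4.

### A.5. Lower bounds in Theorems 5.3 and 5.4

**The environment.** Let $d\ge1$ and $0<\varepsilon<L$. Put $\kappa=L-\varepsilon$ and $p=n+d$. Let $o$ be the center of $S$, let $\xi(s)=|s^{(1)}-\frac12|$, and let $v(s,a)=(z,s)\in[0,1]^p$. The discrete action is ignored.

For each $j\ge1$, divide $(\kappa^j/2,\kappa^{j-1}/2)$ into $p$ equal open intervals $I_{j,i}=\kappa^{j-1}I_{1,i}$. Let $\zeta_i$ be the midpoint of $I_{1,i}$. The tent function $g_{j,i}(\xi)=\operatorname{dist}(\xi,\mathbb R\setminus I_{j,i})$ has height $(1-\kappa)\kappa^{j-1}/(4p)$.

The next state is $o\pm(\xi',0,\dots,0)$ with a fair random sign. With probability $1-\varepsilon$, we take $\xi'=\kappa\xi(s)$. Otherwise a *reset* occurs, which chooses $\xi'=\zeta_i$ with probability $v_i(s,a)/p$ and $\xi'=0$ with the remaining probability. The reward is

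$$R(s,a)=\frac12+\sum_{j\ge1}\sum_{i=1}^pg_{j,i}(\xi(s))\cos\big(\pi((j-1)p+i)z^{(1)}\big).$$

The tents are positive on disjoint intervals, so $R\in[0,1]$ and $R$ is 1-Lipschitz in $s$. Its Lipschitz constant in $z$ is at most $\sup_j\frac\pi4j(1-\kappa)\kappa^{j-1}\le\frac\pi4$.

Two reset distributions have total variation distance at most $|s-s'|+|a-a'|$. Coupling the signs and the reset events bounds the Wasserstein distance between transitions by $\kappa|s-s'|+\varepsilon(|s-s'|+|a-a'|)$. So the environment lies in $\mathcal P_L$. By symmetry, $\mu(h_t)=o$ for $t\ge1$.

**The mean reward determines the history.** Fix $t\ge1$, and let $j\le t$. The event $\xi(s_t)\in I_{j,i}$ occurs exactly when the last reset took place in the transition from $s_{t-j}$ and chose $\zeta_i$. In that case $\xi(s_t)$ is the midpoint of $I_{j,i}$. Given $h_t$, this event has probability

$$\frac\varepsilon p(1-\varepsilon)^{j-1}\,\mathbb E[v_i(s_{t-j},a_{t-j})\mid h_t].$$

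The expectation equals $z_{t-j}^{(i)}$ if $i\le d$. It equals $s_0^{(i-d)}$ if $j=t$ and $i>d$.

For these $n+td$ pairs $(j,i)$, take the orthonormal functions $\sqrt2\cos(\pi((j-1)p+i)z^{(1)})$ in $L^2(M)$. Let $w(h_t)\in\mathbb R^{n+td}$ be the corresponding coefficients of $\rho(h_t,\cdot)$. Put

$$\theta=(1-\varepsilon)\kappa,\qquad\alpha=\frac{\varepsilon(1-\kappa)}{4\sqrt2\,p^2}.$$

Then $w_{j,i}(h_t)$ is $\alpha\theta^{j-1}$ times the indicated coordinate of $h_t$. So $w(h_t)$ is uniform on a box of volume

$$B_t=\alpha^{n+td}\,\theta^{dt(t-1)/2+n(t-1)}.$$

**A covering inequality.** Let $F$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Write $\mathcal E=\mathcal E_H(F)$, where $t\le H\le\infty$. Let $\hat w(s)$ be the same vector of coefficients for $\hat R(s,\cdot)$. The map $\hat w$ is $\Lambda$-Lipschitz.

Since $a_t$ is independent of $(h_t,\hat s_t)$, the Jensen and Bessel inequalities give

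$$\mathbb E\|\hat w(\hat s_t)-w(h_t)\|^2\le\beta^{-t}\mathcal E.$$

The state term at time $t-1$ gives $\mathbb E\|\hat s_t-o\|^2\le\beta^{-t}\mathcal E$. Let $r>0$ satisfy $r^2\ge8\beta^{-t}\mathcal E$. By Markov's inequality, with probability at least $\frac34$,

$$|\hat w(\hat s_t)-w(h_t)|\le r\quad\text{and}\quad|\hat s_t-o|\le r. \tag{7}$$

Cover $\{s\in S:|s-o|\le r\}$ by at most $(3\Lambda)^n$ sets of diameter at most $r/\Lambda$. The $r$-neighborhood of the $\hat w$-image of each lies in a cube of side $3r$. Therefore

$$\tfrac34B_t\le(3\Lambda)^n(3r)^{n+td}. \tag{8}$$

In particular $\mathcal E>0$, and from now on we take $r^2=8\beta^{-t}\mathcal E$.

**Fixed horizon.** Take $t=H$ and $\varepsilon=L/2$. Inequality (8) gives $\mathcal E\ge c\Lambda^{-2n/(n+Hd)}$. It remains to prove $\mathcal E\ge c\Lambda^{-2n/(2+Hd)}$. We may assume $r\le\min\{\alpha/8,\kappa/4\}$, since otherwise $\mathcal E\ge c$.

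Choose a maximal $(r/\Lambda)$-separated subset of

$$\{s\in S:|s-o|\le r,\ \hat w_{1,1}(s)\ge\alpha/2-r\},$$

and let $N$ be its size. With probability at least $\frac14$, both (7) and $w_{1,1}(h_H)\ge\alpha/2$ hold. On this event, $w(h_H)$ is within $2r$ of the $\hat w$-image of a chosen point. Thus $N(4r)^{n+Hd}\ge B_H/4$.

The open balls of radius $r/(2\Lambda)$ around the chosen points are disjoint. They lie within $\kappa/2$ of $o$, and hence inside $S$. On these balls $\hat w_{1,1}\ge\alpha/4$, while the corresponding coefficient of $R(s,\cdot)$ is $g_{1,1}(\xi(s))/\sqrt2=0$. The $t=0$ term of the excess loss gives

$$r^2\ge\mathcal E\ge N(r/\Lambda)^n\alpha^2/16\ge c\,r^{-Hd}\Lambda^{-n}.$$

So $r^{2+Hd}\ge c\Lambda^{-n}$, which completes the proof of Theorem 5.3.

**Unbounded horizon.** Take $H=\infty$. Take logarithms in (8) and divide by $n+td$. For every $t\ge1$,

$$\frac12\ln\frac1{\mathcal E}\le\frac{n\ln\Lambda}{td}+\frac t2\ln\frac1{\beta\theta}+C_\varepsilon,$$

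where $C_\varepsilon$ does not depend on $t$, $\Lambda$ or $F$. For $\Lambda>1$, choose $t=\big\lceil\sqrt{2n\ln\Lambda/(d\ln(1/(\beta\theta)))}\,\big\rceil$. Then

$$\ln\frac1{\mathcal E}\le\sqrt{\frac{8n}d\ln\frac1{\beta\theta}\,\ln\Lambda}+C'_\varepsilon .$$

Divide by $\sqrt{\ln\Lambda}$ and let $\Lambda\to\infty$. Then let $\varepsilon\to0$, so that $\theta\to L$. This completes the proof of Theorem 5.4. ∎

### A.6. Proof of Theorem 5.5

A subscript $t$ on a function means evaluation at $(\hat s_t,a_t)$ along the rollout of $F$, and $\partial$ is the derivative in the state. Define bounded random vectors by

$$p_H=2\beta^H(\hat y_H-y_H),\qquad p_t=2\beta^t(\hat y_t-y_t)+(\partial F_{t+1}^\top p_{t+1},0).$$

Suppose $v_{-1}=0$ and $v_t=\partial F_t\,v^S_{t-1}+g_t$, where the superscript $S$ denotes the state part. Summation by parts gives the backpropagation identity

$$\sum_{t=0}^H2\beta^t(\hat y_t-y_t)\cdot v_t=\sum_{t=0}^Hp_t\cdot g_t. \tag{9}$$

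In particular, $\Gamma=\sum_{t=1}^H\mathbb E[(p_t\cdot\varphi_t)\psi_{t-1}]$.

Let dots denote derivatives at $\varepsilon=0$ of the rollout of $F+\varepsilon u$. Then $\dot s_0=\ddot s_0=0$, and

$$\dot y_t=\partial F_t\dot s_t+u_t,\qquad \ddot y_t=\partial F_t\ddot s_t+\partial^2F_t[\dot s_t,\dot s_t]+2\,\partial u_t\,\dot s_t .$$

Both $u$ and $\dot y_t$ are bounded uniformly in $\omega$ and $\vartheta$. By (9), the second derivative of the loss is

$$\ddot{\mathcal L}=2\sum_{t=1}^H\mathbb E[p_t\cdot\partial u_t\,\dot s_t]+O(1). \tag{10}$$

Put $\chi_t=\omega\,\nu\cdot\hat s_t+\vartheta$, so that $u_t=\varphi_t\sin\chi_t-(\nu,0)\psi_t\cos\chi_{t+1}$. Differentiating $u$ and unrolling the recursion for $\dot s_t$ give

$$
\begin{aligned}
\omega^{-1}\partial u_t&=\varphi_t\nu^\top\cos\chi_t+A_t\sin\chi_{t+1}+O(1/\omega),\\
\dot s_t&=-\nu\,\psi_{t-1}\cos\chi_t+\sum_{j<t}\big(b_{t,j}\sin\chi_j+b'_{t,j}\cos\chi_j\big).
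\end{aligned}
$$

The random coefficients $A_t,b_{t,j},b'_{t,j}$ are bounded and do not depend on $\omega$ or $\vartheta$. Thus $\omega^{-1}p_t\cdot\partial u_t\,\dot s_t$ is the sum of $-(p_t\cdot\varphi_t)\psi_{t-1}\cos^2\chi_t$, an $O(1/\omega)$ error, and finitely many cross terms. Each cross term is a bounded coefficient times a sine or cosine of $\chi_i$ times a sine or cosine of $\chi_j$, with $i\ne j$.

By the distinctness assumption and Fubini's theorem, we can fix $\nu$ so that $\nu\cdot(\hat s_i-\hat s_j)\ne0$ almost surely for all $i\ne j$. Average uniformly over $\vartheta\in[0,2\pi]$ and $\omega\in[\Omega,2\Omega]$.

The average over $\vartheta$ turns $\cos^2\chi_t$ into $\frac12$. It turns each cross product into $\pm\frac12$ times the sine or cosine of $\omega\,\nu\cdot(\hat s_i-\hat s_j)$. The average of the latter over $\omega$ tends to zero almost surely as $\Omega\to\infty$.

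By (10) and dominated convergence, the average of $\ddot{\mathcal L}/\omega$ tends to $-\Gamma$. For each $\Omega$, some pair $(\omega,\vartheta)$ gives a value no larger than this average. ∎
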